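# Uniqueness and worst-case error of limiting influence functions for penalized M-estimators

Claude

*Autonomous unpublished manuscript*

The influence function of an M-estimator with a nondifferentiable penalty is often obtained by smoothing the penalty and passing to the limit. We determine when this works for an arbitrary convex penalty and convex approximations that converge only pointwise. At almost every distribution the limit, if it exists, is Hampel's influence function. The largest mean squared error that a smoothing can retain is exactly the mean of $\operatorname{tr}(K-K^2)$, where $K$ is the standardized influence matrix. Thus every smoothing is consistent for the lasso and all other polyhedral penalties, whereas for the group lasso some smoothings have no limit. For the high dimensional lasso we bound the relative error by the cube root of the normalized distance between the penalties, and show that this rate is sharp.

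*Keywords:* group lasso; influence function; lasso; proximal map; robust statistics; smoothing

## 1. Introduction

The influence function of Hampel [7] measures the response of an estimator to a small contamination of the data. Its usual derivation differentiates an estimating equation, which is not directly possible when a sparsity inducing penalty is present. Avella-Medina [2] therefore replaced the penalty $p$ by smooth penalties $p_m$ and took the limit of their influence functions.

The central result of [2], Proposition 1, states that this limit does not depend on the sequence as long as $p_m\to p$ in the Sobolev space $W^{2,2}$. It underlies the formulas given there for lasso and group lasso type estimators, and Werner [18] used it to study asymptotic linearity. There are two difficulties. The lasso penalty is not in $W^{2,2}$ near any vector with a zero coordinate, because its second derivative is a singular measure. Moreover, at a single prescribed distribution the conclusion can fail even for the ridge penalty (Remark 2.1).

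Other work treats particular approximations. Öllerer *et al.* [8] consider the lasso with a hyperbolic tangent smoothing. Wang *et al.* [17] and Rahnama Rad and Maleki [9] derive leave-one-out formulas through specific smoothings. Celentano *et al.* [6] and Auddy *et al.* [1] use specific smoothings of the $\ell_1$ norm with high dimensional Gaussian designs. Schechtman [13] shows that derivatives converge on an open dense set when the whole approximating family is definable in an o-minimal structure, an assumption that excludes oscillation. For the unsmoothed estimator, derivative formulas under general convex penalties are given by Bellec and Shen [4] and Bellec [3]. To our knowledge, the behavior of the influence function along a general convex smoothing has not been determined.

We make three contributions. First, we prove uniqueness of the limiting influence function with $W^{2,2}$ convergence replaced by pointwise convergence, for every convex penalty and every convex smoothing. The conclusion holds at almost every distribution, and examples show that neither this qualification nor convexity can simply be dropped. Second, we compute the exact worst-case error over all smoothings. This gives a necessary and sufficient condition for the choice of smoothing to be irrelevant, which the lasso satisfies and the group lasso does not. We also construct, for each penalty, a smoothing that is consistent for every loss. Third, we prove a finite sample version for the lasso that allows more variables than observations, with a matching lower bound.

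Section 2 contains the results for general losses and penalties, and Section 3 those for the high dimensional lasso. Section 4 discusses what remains open. All proofs are in Section 5.

## 2. Smoothed penalties and influence functions

### 2.1. Background

We write $\|\cdot\|$ for the Euclidean and Frobenius norms. Let $\mathcal S$ be the set of symmetric matrices with eigenvalues in $[0,1]$, and put
$$D(K)=\operatorname{tr}(K-K^2),\qquad K\in\mathcal S.$$
Then $D(K)\ge0$, with equality exactly when $K$ is an orthogonal projection.

Let $p:\mathbb R^d\to\mathbb R$ be convex, with the tuning parameter included in $p$. The functional $T(F)$ minimizes $E_F[L(Z,\theta)]+p(\theta)$. To give a meaning to "almost every distribution", we consider a family $\{F_t\}$ indexed by an open set $\mathcal T\subset\mathbb R^k$ and assume the following.

(A1) On an open convex set $\mathcal O\subset\mathbb R^d$, each $L(z,\cdot)$ has a continuous gradient $\psi(z,\cdot)$. The risk $R(\theta,t)=E_{F_t}[L(Z,\theta)]$ has a gradient $G=\nabla_\theta R$ that is continuously differentiable on $\mathcal O\times\mathcal T$.

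(A2) $\nabla_\theta G$ is positive definite on $\mathcal O\times\mathcal T$, and $R(\cdot,t)+p$ has a minimizer $\theta(t)=T(F_t)$ over $\mathcal O$.

(A3) $\nabla_tG(\theta(t),t)$ has rank $d$ for every $t$.

The set $\mathcal O$ may be small, so local minimizers of nonconvex losses are allowed. Assumption (A3) says that the family moves the score in every direction. It holds for small contaminations $(1-\sum_i t_i)F+\sum_{i\le d}t_i\Delta_{z_i}$ of a given $F$ by point masses whose centered scores are linearly independent. It also holds for empirical distributions in regression, with $t$ the response vector, a design of rank $d$, and a loss that is a function of the residual with positive second derivative.

Hampel's influence function is
$$\mathrm{IF}(z;t)=\lim_{\varepsilon\downarrow0}\varepsilon^{-1}\{T((1-\varepsilon)F_t+\varepsilon\Delta_z)-T(F_t)\}.$$
At the contaminated distribution, $T$ denotes any minimizer over a fixed closed ball in $\mathcal O$ centered at $\theta(t)$. Let $P(y)=\operatorname{argmin}_\theta\{\frac12\|y-\theta\|^2+p(\theta)\}$ be the proximal map of $p$, and define
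$$M(t)=\nabla_\theta G(\theta(t),t),\qquad y(t)=\theta(t)-G(\theta(t),t),\qquad \xi(z,t)=\psi(z,\theta(t))-G(\theta(t),t).$$
The optimality condition reads $\theta(t)=P(y(t))$. The next lemma is a standard calculation with the normal map of Robinson [10]; compare [3, 4].

**Lemma 1.** *Assume* (A1)–(A2) *and suppose that $P$ is differentiable at $y(t)$, with Jacobian $A=A(t)$. Then, for every $z$,*
$$\mathrm{IF}(z;t)=-J\xi(z,t),\qquad J=A(I-A+MA)^{-1}.\tag{2.1}$$
*The matrix $K=M^{1/2}JM^{1/2}$ belongs to $\mathcal S$, and it is a projection if and only if $A$ is.*

We call $K$ the standardized influence matrix.

### 2.2. The limit along an arbitrary smoothing

A *smoothing* of $p$ is any sequence of convex $C^\infty$ functions $p_m$ on $\mathbb R^d$ that converges to $p$ pointwise. Quantities computed with $p_m$ carry the subscript $m$, and $m=\infty$ refers to $p$. For finite $m$ the Jacobian of $P_m$ is $(I+\nabla^2p_m)^{-1}$, so (2.1) gives the familiar $J_m=(M_m+\nabla^2p_m(\theta_m))^{-1}$. We set $K_m(t)=0$ when $\theta_m(t)$ does not exist. The limiting influence function of [2] is
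$$\lim_{m\to\infty}\mathrm{IF}_m(z;t).\tag{2.2}$$

**Lemma 2.** *Assume* (A1)–(A2). *For every smoothing and every $t_0$ there are an open neighborhood $V$ of $t_0$ with compact closure in $\mathcal T$, a closed ball $\mathcal B\subset\mathcal O$, and constants $m_0$, $C$ such that, for $m_0\le m\le\infty$:*

(a) *$\theta_m$ exists on $V$, takes values in $\mathcal B$ and is $C$-Lipschitz. Moreover, $\theta_m\to\theta$ uniformly on $V$.*

(b) *If* (A3) *holds, then $\mathrm{Leb}\{t\in V:y_m(t)\in E\}\le C\,\mathrm{Leb}(E)$ for all Borel sets $E\subset\mathbb R^d$.*

By (b) and Rademacher's theorem, Lemma 1 applies at almost every $t$. By (a), for fixed $z$ and $t$,
$$\mathrm{IF}_m(z;t)=-M^{-1/2}K_mM^{-1/2}\xi(z,t)+o(1).\tag{2.3}$$
Thus convergence of $K_m$ implies that (2.2) exists for all $z$. The converse holds when the vectors $\xi(z,t)$ span $\mathbb R^d$. Our main result is the following.

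**Theorem 1.** *Assume* (A1)–(A3), *and let $\nu$ be any absolutely continuous probability measure on $\mathcal T$.*

(i) *For every smoothing, $K_m\to K$ weakly in $L^2(\nu)$. For all $t$ outside a Lebesgue null set, and all $z$ for which* (2.2) *exists, that limit equals $\mathrm{IF}(z;t)$.*

(ii) *For every smoothing,*
$$\lim_{m\to\infty}\int\{\|K_m-K\|^2+D(K_m)\}\,d\nu=\int D(K)\,d\nu .$$

(iii) *We have*
$$\max_{(p_m)}\ \limsup_{m\to\infty}\int\|K_m-K\|^2\,d\nu=\int\operatorname{tr}(K-K^2)\,d\nu.\tag{2.4}$$
*The maximum is attained by a smoothing that depends only on $p$. Along it, $K_m(t)$ has no limit for almost every $t$ at which $A(t)$ is not a projection.*

*In particular, $K_m\to K$ in $\nu$-probability for every smoothing if and only if $A(t)$ is a projection for $\nu$-almost every $t$.*

The sufficiency in the last sentence follows the principle of Visintin [16] that weak convergence to extreme points is strong. Here the extreme points of $\mathcal S$ are the projections.

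**Remark 2.1.** The exceptional set cannot be removed for any penalty. Fix $t$ and a positive semidefinite matrix $Q$, write $\theta^*=\theta(t)$ and $v=-G(\theta^*,t)$, and consider
$$q_m(\theta^*+x)=\max\{p(\theta^*+x),\ p(\theta^*)+v^Tx+m^{-2}(1+m^2x^TQx)^{1/2}\}.$$
These convex functions converge to $p$, and the second term is the larger one near $x=0$. Convolution with sufficiently narrow even mollifiers gives a smoothing with $\theta_m(t)=\theta^*$ and $J_m(t)\to(M+Q)^{-1}$.

Convergence in $W^{2,2}$ does not help. Take $L(z,\theta)=(z-\theta)^2/2$, $F=N(0,1)$, $p(\theta)=\theta^2/2$ and $p_m(\theta)=p(\theta)+m^{-2}\chi(m\theta)$, where $\chi\in C_c^\infty$ is even and $\chi''\ge-1$. Then $\|p_m-p\|^2_{W^{2,2}}=O(1/m)$, but the limit (2.2) is $z/(2+\chi''(0))$, which depends on $\chi$. Hence Proposition 1 of [2] needs a qualification such as the one in (i).

**Remark 2.2.** Some restriction on concavity is needed. With the same loss, take $F_t=N(t,1)$, $p=0$ and $p_m(\theta)=(1-\cos m\theta)/m$. Comparison with the zero of $p_m$ nearest to $t$ gives $p_m\le\pi^2/(2m^2)$ at a global minimizer, and so $p_m''\ge m-\pi^2/2$ there. The limit (2.2) is then zero for every $t$, while $\mathrm{IF}(z;t)=z-t$.

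Moderate concavity is allowed, since a quadratic term can be moved from the loss to the penalty. The uniqueness statement in (i) therefore holds whenever all $p_m+\gamma\|\cdot\|^2/2$ are convex and $\nabla_\theta G-\gamma I$ is positive definite. This covers the scad penalty when the risk has enough curvature.

**Example 1 (Polyhedral penalties).** Let $p$ be a maximum of finitely many affine functions, as for the lasso, the fused and generalized lasso, and the sorted $\ell_1$ norm. Then $A(t)$ is a projection almost everywhere, by Lemma 2(b) and Lemma 3 below. Hence $\mathrm{IF}_m(z;\cdot)\to\mathrm{IF}(z;\cdot)$ in probability for every $z$ and every smoothing. For the lasso, $J=\mathrm{blockdiag}\{M_{11}^{-1},0\}$, where $M_{11}$ is the block of the nonzero coefficients. This is the formula of [2, Proposition 2], now justified for all smoothings.

**Example 2 (Group lasso).** Let $p(\theta)=\lambda\sum_g\|\theta_{(g)}\|$ with $\lambda>0$. Differentiating $P(y)_{(g)}=(1-\lambda/\|y_{(g)}\|)_+y_{(g)}$ gives $J=\mathrm{blockdiag}\{(M_{11}+Q)^{-1},0\}$ almost everywhere. The block of $Q$ for an active group is
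$$\frac{\lambda}{\|\theta_{(g)}\|}\Big(I-\frac{\theta_{(g)}\theta_{(g)}^T}{\|\theta_{(g)}\|^2}\Big).$$
If $c_i$ are the eigenvalues of $M_{11}^{-1}Q$, then $D(K)=\sum_ic_i/(1+c_i)^2$. This is positive as soon as a group of size at least two is active. Along the smoothing in (iii), the influence matrices diverge at almost every such distribution.

When the smoothing matters, it can always be chosen well. Let $\phi=(p+\frac12\|\cdot\|^2)^*$, where the star denotes the convex conjugate. For a compactly supported $C^\infty$ probability density $\rho$ and $h=1/m$, define
$$\phi_m(y)=\frac h2\|y\|^2+(1-h)\int\phi(y+hu)\rho(u)\,du,\qquad p_m=\phi_m^*-\tfrac12\|\cdot\|^2.\tag{2.5}$$

**Proposition 1.** *The sequence* (2.5) *is a smoothing of $p$. Under* (A1)–(A2), *it satisfies $K_m(t)\to K(t)$ and $\mathrm{IF}_m(z;t)\to\mathrm{IF}(z;t)$ for every $z$ and every $t$ such that $P$ is differentiable at $y(t)$.*

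## 3. The high dimensional lasso

We now make Example 1 quantitative, at a fixed model and in arbitrary dimension. Let
$$Y=\mu+\sigma W,\qquad W\sim N(0,I_n),\quad\sigma>0,$$
where $\mu$ is any random vector independent of $W$. It may contain the signal together with arbitrary gross errors. Let $X$ be a fixed $n\times d$ matrix with columns $X_j$ of norm one, and let $p(\theta)=\sum_j\lambda_j|\theta_j|$ with $\lambda_j>0$. We assume that $\frac12\|y-X\theta\|^2+p(\theta)$ has a unique minimizer $\hat\theta(y)$ for each $y$. This holds when the vectors $X_j/\lambda_j$ are in general position (Tibshirani [14]), and it allows $d>n$.

Let $q$ be convex with $\sup|q-p|\le\delta$. Denote by $f_q(y)$ the fitted vector under the penalty $q$, and by $H_q$ its Jacobian at $Y$, which exists almost surely. If $X$ has rank $d$, then $H_q=UK_qU^T$, where $K_q$ is the standardized influence matrix at the empirical distribution and $U=X(X^TX)^{-1/2}$. So $\|H_q-H_p\|$ is the error of Section 2, in a form that remains meaningful when $d>n$.

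Let $S$ be the support of $\hat\theta(Y)$. It is known that $H_p$ is the projection $\Pi_S$ onto the span of $X_S$ (Tibshirani and Taylor [15]). Write $\kappa_{\min}(S)$ and $\kappa_{\max}(S)$ for the extreme eigenvalues of $X_S^TX_S$, both set to one if $S$ is empty. Put
$$s=E|S|=E\|H_p\|^2,\qquad\bar\kappa=E\kappa_{\max}(S),\qquad\eta=\frac{\delta\log(4d/s)}{\sigma^2s}.$$

**Theorem 2.** *If $0<\eta\le1$, then for every such $q$ and every $\kappa>0$,*
$$\frac{E\|H_q-H_p\|^2}{s}\le14\eta^{1/2}+\frac{16}{\kappa}(\bar\kappa\eta)^{1/3}+\frac2sE\big[|S|\,1\{\kappa_{\min}(S)<\kappa\}\big].$$

The penalty $q$ need not be separable or smooth, and only the columns selected by the lasso need to be well conditioned. The next result shows that the exponent $1/3$ and the logarithm in $\eta$ are both correct.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Let $X=I_d$, $\mu=0$ and $\lambda_j=\lambda$, where $\lambda$ is such that $1\le s\le d/4$. If $s^{-3/2}\le\eta\le1$, then*
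$$c\,\eta^{1/3}\le\sup_q\frac{E\|H_q-H_p\|^2}{s}\le30\,\eta^{1/3},$$
*where the supremum is over convex $C^\infty$ functions with $\sup|q-p|\le\delta$.*

In this model, as $s\to\infty$, the relative error vanishes uniformly over convex approximations exactly when $\delta=o(\sigma^2s/\log(4d/s))$.

**Remark 3.1.** The smoothing used in [2] has $\delta=(2\log2)\sum_j\lambda_j/m$. Suppose that $s$ is proportional to $d$, that $\sigma$ and the $\lambda_j$ are of constant order, and that the selected columns are uniformly well conditioned. Then the relative error is $O(m^{-1/3})$ uniformly in the dimension.

**Remark 3.2.** Huber's loss with threshold $b$ is $\min_u\{(r-u)^2/2+b|u|\}$. The Huber lasso is therefore a weighted lasso with design $[X,I_n]$, as in Sardy *et al.* [12]. Applied to this design, Theorem 2 bounds the effect of smoothing on $I-H_q$, which is then the Jacobian of the vector of Huber scores.

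## 4. Discussion

Uniqueness and existence of the limiting influence function behave differently. Uniqueness holds almost everywhere for all convex penalties. Convergence in probability along every smoothing holds exactly when the proximal Jacobian is a projection. Kinks, which produce the eigenvalue zero, are therefore harmless. The obstruction is curvature in the directions in which the estimator can move.

We have not treated two-stage estimators. We also do not know the best dependence on $\kappa$ in Theorem 2, the sharp rate for $\eta<s^{-3/2}$, or whether the cube root law extends to general robust losses.

## 5. Proofs

We use the following standard facts. A proximal map $P$ is the gradient of a convex function, and both $P$ and $I-P$ are 1-Lipschitz. Its Jacobian thus belongs to $\mathcal S$ wherever it exists. Pointwise convergence of finite convex functions to a finite limit is locally uniform. Two Lipschitz maps have equal Jacobians almost everywhere on the set where they agree. Finally, if uniformly Lipschitz maps converge uniformly, their Jacobians converge weak-$*$ in $L^\infty$.

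### Proof of Lemma 1

Let $A\in\mathcal S$, let $M$ be positive definite, and put $N=I-A+MA$. If $Nx=0$, then
$$0=(Ax)^TNx=x^T(A-A^2)x+(Ax)^TM(Ax).$$
Hence $Ax=0$, and then $x=Nx=0$. So $N$ is invertible, and $J$ and $K$ are continuous in $(A,M)$. Since $N^TA=AN$, the matrix $J=AN^{-1}=N^{-T}A$ is symmetric. Also $I-MJ=(I-A)N^{-1}$, which gives
$$K-K^2=M^{1/2}N^{-T}(A-A^2)N^{-1}M^{1/2}.\tag{5.1}$$
The claims about $K$ follow.

Now fix $t$ and omit it from the notation. Suppose that $\theta'$ lies in a fixed closed ball in $\mathcal O$ containing $\theta$, and that $e-G(\theta')\in\partial p(\theta')$. We claim that
$$\|\theta'-\theta\|\le C\|e\|,\qquad\theta'-\theta=Je+o(\|e\|)\quad\text{as }e\to0.\tag{5.2}$$
Monotonicity of $\partial p$ and (A2) give
$$e^T(\theta'-\theta)\ge(G(\theta')-G(\theta))^T(\theta'-\theta)\ge c\|\theta'-\theta\|^2,$$
which proves the bound. Put $y'=\theta'+e-G(\theta')$, so that $\theta'=P(y')$. Then
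$$y'-y=(I-M)(\theta'-\theta)+e+o(\|e\|),\qquad\theta'-\theta=A(y'-y)+o(\|e\|).$$
Thus $N(y'-y)=e+o(\|e\|)$, and (5.2) follows.

On the ball used to define $T$, the contaminated objective converges uniformly to $R+p$ as $\varepsilon\downarrow0$. Its minimizers $\theta'$ therefore tend to $\theta$ and are eventually interior. They satisfy the inclusion above with $e=-\varepsilon\{\psi(z,\theta')-G(\theta')\}=-\varepsilon\xi+o(\varepsilon)$. This proves (2.1). ∎

### Proof of Lemma 2

Take a closed ball $\mathcal B\subset\mathcal O$ centered at $\theta(t_0)$. The function $R(\cdot,t_0)+p$ is strictly smaller at the center than on the boundary. The difference $R(\theta,t)-R(\theta(t_0),t)$ is jointly continuous, and $p_m\to p$ uniformly on $\mathcal B$. So the same strict inequality holds for $R(\cdot,t)+p_m$ when $m\ge m_0$ and $t$ is in a small convex neighborhood $V$. By convexity, $\theta_m(t)$ exists and lies in $\mathcal B$.

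We have $\nabla_\theta G\succeq cI$ on $\mathcal B\times\overline V$ for some $c>0$. Strong convexity and monotonicity give
$$c\|\theta_m(t)-\theta(t)\|^2\le2\sup_{\mathcal B}|p_m-p|,\qquad c\|\theta_m(t_1)-\theta_m(t_2)\|\le\sup_{\mathcal B}\|G(\cdot,t_1)-G(\cdot,t_2)\|.$$
This proves (a).

For (b), split the coordinates as $t=(t',t'')$, with $t'\in\mathbb R^d$ and $\nabla_{t'}G(\theta(t_0),t_0)$ invertible. Let $2c'$ be the smallest singular value of this matrix. Choose $\mathcal B$, and then a box $V$, so small that $\nabla_{t'}G$ stays within $c'$ of it on $\mathcal B\times\overline V$.

Let $t_1,t_2\in V$ share the component $t''$, and write $y_i=y_m(t_i)$ and $\vartheta_i=P_m(y_i)$. Since $G(\vartheta_i,t_i)=P_m(y_i)-y_i$,
$$\begin{aligned}c'\|t_1-t_2\|&\le\|G(\vartheta_1,t_1)-G(\vartheta_1,t_2)\|\\&\le\|G(\vartheta_1,t_1)-G(\vartheta_2,t_2)\|+C\|\vartheta_1-\vartheta_2\|\le(1+C)\|y_1-y_2\|.\end{aligned}$$
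On each slice of fixed $t''$, the map $y_m$ thus has a Lipschitz inverse, with a constant independent of $m$ and $t''$. Fubini's theorem gives (b). ∎

### Proof of Theorem 1

We need the following well known property.

**Lemma 3.** *If $q(\theta)=\max_{i\le r}(a_i^T\theta+b_i)$, the Jacobian of its proximal map is almost everywhere a projection.*

*Proof.* Let $\theta$ be the proximal point of $y$, let $\mathcal I$ be the set of pieces active at $\theta$, and let $\mathcal L$ be the affine space on which these pieces coincide. Fix $i\in\mathcal I$. Since $y-\theta\in\operatorname{conv}\{a_j:j\in\mathcal I\}$, the vector $y-a_i-\theta$ is orthogonal to the directions of $\mathcal L$. So $\theta$ is the projection of $y-a_i$ onto $\mathcal L$. The proximal map therefore agrees, on each of finitely many sets, with an affine map whose Jacobian is a projection. ∎

*Part* (i). Work on a neighborhood $V$ from Lemma 2, and put $B_m(t)=\nabla_tG(\theta_m(t),t)$. Apply (5.2) with $\theta'=\theta_m(\tilde t)$ and $e=G(\theta',t)-G(\theta',\tilde t)$, and let $\tilde t\to t$. This gives
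$$\nabla\theta_m=-J_mB_m\quad\text{almost everywhere on }V,\qquad m_0\le m\le\infty.$$
By Lemma 2(a), $\nabla\theta_m\to\nabla\theta$ weak-$*$, the matrices $J_m$ are uniformly bounded, and $B_m\to B$ and $M_m\to M$ uniformly. The right inverse $B^+=B^T(BB^T)^{-1}$ is bounded on $V$. Hence
$$J_m=-(\nabla\theta_m)B^++J_m(B-B_m)B^+$$
converges weak-$*$ to $J$, and $K_m\to K$ weak-$*$ on $V$. Countably many such neighborhoods cover $\mathcal T$, and $\mathcal S$ is bounded. So $K_m\to K$ weakly in $L^2(\nu)$.

Now take $\nu$ with a positive density. By Mazur's lemma, there are convex combinations $\bar K_r$ of $\{K_m:m\ge r\}$ that converge to $K$ in $L^2(\nu)$. Along a subsequence they converge outside a null set. Fix $t$ outside this set. For any vector $\zeta$ such that $K_m(t)\zeta$ converges, the limit equals $\lim_r\bar K_r(t)\zeta=K(t)\zeta$. Taking $\zeta=M^{-1/2}\xi(z,t)$ and using (2.3) proves (i).

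*Part* (ii). Expanding the square gives
$$\|K_m-K\|^2+D(K_m)=D(K)+\operatorname{tr}\{(K_m-K)(I-2K)\}.\tag{5.3}$$
The integral of the last term tends to zero by (i).

*Part* (iii). The upper bound in (2.4) follows from (ii). For the reverse bound, let $q_m$ be a maximum of finitely many affine minorants of $p$, chosen so that $|q_m-p|\le1/m$ on the ball of radius $m$.

Apply (ii) to the fixed penalty $q_m$ and its mollifications, with $L(z,\theta)=\|z-\theta\|^2/2$, $F_t=N(t,I_d)$, and the standard Gaussian measure $\nu_0$ on $\mathcal T=\mathbb R^d$. In this model $y(t)=t$ and $K=A$, so the right side of (ii) vanishes by Lemma 3. We can therefore choose a mollification $p_m$ of $q_m$ with
$$\sup|p_m-q_m|\le1/m,\qquad\int D(\nabla P_m)\,d\nu_0\le1/m.$$
This is a smoothing of $p$ that depends only on $p$, and $D(\nabla P_m)\to0$ in $L^1$ on bounded sets.

Return to the original model. On a neighborhood $V$ from Lemma 2, the points $y_m(t)$ lie in a fixed ball $E$, and the $M_m(t)$ lie in a compact set of positive definite matrices. By (5.1) and Lemma 2(b),
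$$\int_VD(K_m)\,dt\le C\int_VD(\nabla P_m(y_m(t)))\,dt\le C'\int_ED(\nabla P_m(y))\,dy\to0.$$
Since $D$ is bounded, $\int D(K_m)\,d\nu\to0$ for every absolutely continuous $\nu$. Now (ii) gives (2.4).

On the set where $K_m(t)$ converges, its limit is $K(t)$ almost everywhere, by the proof of (i). Dominated convergence then forces $D(K)=0$ almost everywhere on that set. Together with Lemma 1, this proves the divergence claim. The last assertion of the theorem follows from (2.4), because convergence in probability and in $L^2$ coincide for bounded sequences. ∎

### Proof of Proposition 1

We have $\nabla\phi=P$, so $\phi_m$ is $C^\infty$ and $hI\preceq\nabla^2\phi_m\preceq I$. Hence $p_m$ is finite, convex and $C^\infty$, with proximal map $P_m=\nabla\phi_m$. For convex functions with a finite limit, pointwise convergence is equivalent to epi-convergence, and conjugation preserves epi-convergence (Rockafellar and Wets [11], Theorems 7.17 and 11.34). Thus $\phi_m\to\phi$ implies $p_m\to p$. Note also that $P_m-P=O(h)$ on bounded sets.

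Fix $t$ as in the statement. By Lemma 2(a), $\theta_m\to\theta$ and $y_m\to y$. The point $\theta'=P(y_m)$ satisfies $\theta'-\theta_m=O(h)$. It also satisfies $e-G(\theta')\in\partial p(\theta')$ with
$$e=\theta_m-\theta'+G(\theta')-G(\theta_m)=O(h).$$
By (5.2), $\theta_m-\theta=O(h)$, and so $y_m-y=O(h)$.

Let $r(x)=P(x)-P(y)-A(x-y)$, which is $o(\|x-y\|)$. Differentiating the convolution gives
$$\nabla P_m(y_m)=hI+(1-h)\Big\{A-\frac1h\int r(y_m+hu)\nabla\rho(u)^Tdu\Big\}\to A.$$
Continuity of $K$ in $(A,M)$ and (2.3) complete the proof. ∎

### Proof of Theorem 2

By rescaling we may take $\sigma=1$. Put $\ell=\log(4d/s)>1$, so that $\delta=s\eta/\ell$. Let $\varphi$ and $\bar\Phi$ be the standard normal density and upper tail.

*Step 1: reduction.* The map $f_q$ is the proximal map of $v\mapsto\min\{q(\theta):X\theta=v\}$, so $H_q\in\mathcal S$. It is the gradient of the convex function
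$$\phi_q(y)=\max_\theta\{y^TX\theta-\tfrac12\|X\theta\|^2-q(\theta)\},$$
and $|\phi_q-\phi_p|\le\delta$. Each of the two penalized objectives exceeds its minimum, at a minimizer of the other, by at least $\|f_q-f_p\|^2/2$. Adding these inequalities yields
$$\|f_q-f_p\|^2\le2\delta.\tag{5.4}$$

Uniqueness of the lasso solution implies that $X_S$ has independent columns. On each set with a fixed sign pattern, the optimality conditions show that $f_p(y)-\Pi_Sy$ is constant. So $H_p=\Pi_S$ and $\operatorname{tr}H_p=|S|$ almost surely. The identity (5.3) now gives
$$\|H_q-H_p\|^2\le\operatorname{tr}(H_q-H_p)+2\operatorname{tr}\{\Pi_S(I-H_q)\}.\tag{5.5}$$

*Step 2: the first trace.* For $\tau\ge1$, let $S_\tau$ be the support of $\hat\theta(\mu+\tau W)$, and put $\Gamma(\tau)=\tau E|S_\tau|$. Convexity gives, for $u>0$,
$$uW^Tf_q(Y)\le\phi_q(Y+uW)-\phi_q(Y)\le uW^Tf_p(Y+uW)+2\delta.$$
Apply Gaussian integration by parts conditionally on $\mu$, and then average over $\mu$. We obtain
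$$E\operatorname{tr}H_q\le\Gamma(1+u)+2\delta/u.\tag{5.6}$$
The function $\tau\mapsto W^Tf_p(\mu+\tau W)$ is Lipschitz, and for each $\tau$ its derivative is almost surely $\|\Pi_{S_\tau}W\|^2$. The same integration by parts and Fubini's theorem give
$$\Gamma(\tau)=s+\int_1^\tau E\|\Pi_{S_v}W\|^2\,dv.$$
In particular $\Gamma\ge s$.

We bound the integrand by a union argument of the kind used by Bellec and Zhang [5]. For a fixed index set $\mathcal I$, we have $E\exp(\|\Pi_{\mathcal I}W\|^2/4)\le2^{|\mathcal I|/2}$. By Jensen's inequality,
$$\tfrac14E\|\Pi_{S_v}W\|^2-\ell E|S_v|\le\log\sum_{\mathcal I}(\sqrt2e^{-\ell})^{|\mathcal I|}\le\sqrt2\,de^{-\ell}=\sqrt2\,s/4.$$
The integrand is thus at most $6\ell\,\Gamma(v)$, and Grönwall's inequality gives $\Gamma(1+u)\le se^{6\ell u}$. Taking $u=\sqrt\eta/(6\ell)$ in (5.6),
$$E\operatorname{tr}(H_q-H_p)\le s(e^{\sqrt\eta}-1)+12s\sqrt\eta\le14s\sqrt\eta.\tag{5.7}$$

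*Step 3: one active coordinate.* Let $e_j$ be the $j$th unit vector. If $\hat\theta_j(y)>0$ and $u\ge0$, then $\hat\theta(y+uX_j)=\hat\theta(y)+ue_j$, since the residual and the signs are unchanged.

Condition on $\mu$ and on the component of $W$ orthogonal to $X_j$. Then $Y=y_0+uX_j$ with $u$ standard normal, and $\{\hat\theta_j>0\}$ is a half-line $(a,\infty)$ with $a\in[-\infty,\infty]$. Put $g_j=X_j^T(f_p-f_q)$. For almost every line, this Lipschitz function of $u$ satisfies
$$g_j'=X_j^T(I-H_q)X_j\in[0,1]\quad\text{almost everywhere on }(a,\infty).$$
Fix $w>0$. By monotonicity, the integral of $g_j'$ over $\{u>a:|g_j|\le w\}$ is at most $2w$. On the rest of the half-line, $g_j'\le g_j^2/w^2$. Hence
$$\int_a^\infty g_j'\varphi\le2w\,\varphi(a_+)+w^{-2}\int_a^\infty g_j^2\varphi.\tag{5.8}$$

Let $b=\sqrt{2\ell}$. The Mills ratio bound $\varphi(x)\le(1+x)\bar\Phi(x)$ for $x\ge0$ implies
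$$\varphi(a_+)\le\varphi(b)+(1+b)\bar\Phi(a),$$
as one checks separately for $a<0$, $0\le a<b$ and $a\ge b$. Also $E\bar\Phi(a)=\Pr(\hat\theta_j>0)$. The same argument applies to $\{\hat\theta_j<0\}$ in the direction $-X_j$.

*Step 4: summation.* Average (5.8), and sum over $j$ and both signs. By (5.4), $\sum_{j\in S}g_j^2\le2\delta\kappa_{\max}(S)$. Moreover, $2d\varphi(b)+(1+b)s\le3s\sqrt\ell$. Therefore
$$E\sum_{j\in S}X_j^T(I-H_q)X_j\le6ws\sqrt\ell+\frac{2\delta\bar\kappa}{w^2}=8s(\bar\kappa\eta)^{1/3}$$
for the choice $w^3=\delta\bar\kappa/(s\sqrt\ell)$.

If $\kappa_{\min}(S)\ge\kappa$, then $\Pi_S\preceq\kappa^{-1}\sum_{j\in S}X_jX_j^T$. Otherwise we use $\operatorname{tr}\{\Pi_S(I-H_q)\}\le|S|$. Inserting these bounds and (5.7) into (5.5) proves the theorem. ∎

### Proof of Theorem 3

The upper bound is Theorem 2 with $\kappa=\bar\kappa=1$. For the lower bound take $\sigma=1$. We first construct a separable penalty with the wrong Jacobian near the threshold, and then modify it so that it is uniformly close to $p$. All implied constants below are absolute.

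Since $s=2d\bar\Phi(\lambda)\le d/4$, we have $\lambda>1$, $\varphi(\lambda)\asymp\lambda s/d$ and $\ell=\log(4d/s)\asymp\lambda^2$. Put
$$w=c_0\eta^{1/3}/\lambda,\qquad N=d\Pr(\lambda-w<|W_1|<\lambda+w),$$
where $0<c_0\le1$. As $w\le1/\lambda$, the normal density varies by a bounded factor on $[\lambda-w,\lambda+w]$. Thus $N\asymp s\lambda w=c_0s\eta^{1/3}$. The assumption on $\eta$ gives $1\le\sqrt s\le s\eta^{1/3}$. So, for a sufficiently small absolute constant $c_0$,
$$w^2\big(N+1+2\sqrt{s+N}\big)\le Cc_0^2s\eta/\lambda^2\le\delta/2.\tag{5.9}$$

*Step 1: a separable penalty.* Let
$$q_0(\theta)=\sum_j\max\{(\lambda-w)|\theta_j|,\ \lambda|\theta_j|-w^2\}.$$
Its proximal map $f_0$ acts coordinatewise and is odd. For $y_j\ge0$,
$$f_0(y)_j=\begin{cases}0,&y_j\le\lambda-w,\\y_j-\lambda+w,&\lambda-w\le y_j\le\lambda,\\w,&\lambda\le y_j\le\lambda+w,\\y_j-\lambda,&y_j\ge\lambda+w.\end{cases}$$
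Hence, almost surely, $\|H_{q_0}-H_p\|^2$ is the number of $j$ with $\lambda-w<|W_j|<\lambda+w$.

Let $v(y)=y-f_0(y)$. It is a subgradient of $q_0$ at $f_0(y)$, with entries bounded by $\lambda$ in absolute value. Define
$$U_1(y)=p(f_0(y))-q_0(f_0(y)),\qquad U_2(y)=v(y)^Tf_0(y)-q_0(f_0(y)).$$
Each $U_i$ is a sum over $j$ of continuous functions of $y_j$ with values in $[0,w^2]$. These functions vanish for $|y_j|\le\lambda-w$ and equal $w^2$ for $|y_j|\ge\lambda+w$. Given any one coordinate $W_j$, the variable $U_i(W)$ therefore has conditional mean within $(N+1)w^2$ of $a=sw^2$, and conditional variance at most $(s+N)w^4$. By (5.9) and Chebyshev's inequality, the open set
$$\mathcal E=\{y:U_1(y)<a+\delta/2,\ U_2(y)>a-\delta/2\}$$
satisfies $\Pr(W\in\mathcal E\mid W_j)\ge1/2$ for every $j$.

*Step 2: a uniformly close penalty.* Define the convex function
$$q(\theta)=\max\Big\{p(\theta)-\delta/2,\ \sup_{y\in\mathcal E}\big[v(y)^T\theta-U_2(y)+a\big]\Big\}.$$
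Each affine function in the supremum is at most $p+\delta/2$, so $|q-p|\le\delta/2$. The affine function indexed by $y$ is a minorant of $q_0+a$ that touches it at $f_0(y)$. For $y\in\mathcal E$, its value there is
$$p(f_0(y))-U_1(y)+a>p(f_0(y))-\delta/2.$$
It thus supports $q$ at $f_0(y)$. Consequently $v(y)\in\partial q(f_0(y))$, which means that $f_q=f_0$ on $\mathcal E$. It follows that
$$E\|H_q-H_p\|^2\ge\sum_j\Pr(\lambda-w<|W_j|<\lambda+w,\ W\in\mathcal E)\ge N/2.$$

*Step 3: smoothness.* The function $q$ is Lipschitz, so its mollifications $q_r$ converge to it uniformly. By the argument for (5.4), $f_{q_r}\to f_q$ uniformly. Hence $H_{q_r}\to H_q$ weakly in $L^2$ of the Gaussian measure. The norm is weakly lower semicontinuous, so for large $r$ we have both $\sup|q_r-p|\le\delta$ and
$$E\|H_{q_r}-H_p\|^2\ge N/4\ge c\,s\eta^{1/3}.\qquad∎$$
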